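# The Approximate Degree of Linearly Separable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A language is piecewise testable exactly when some finite linear combination of subsequence indicators is positive on it and nowhere else. We ask how close such a combination can come to the 0–1 indicator of the language, on all strings at once, using subsequences of length at most $d$. We show that only three things can happen: the best error is eventually zero, it is $d^{-1+o(1)}$, or it is always $1/2$. The exponent depends on neither the language nor the alphabet. The first two cases make up the piecewise testable languages, and an explicit matrix identity tells them apart. Over two letters the middle rate is exactly $\Theta(1/d)$.

**Keywords:** piecewise testable, shuffle ideal, approximate degree, kernel, products of projections

## 1 Introduction

Let $\mathcal A$ be a finite alphabet, and let $\varphi_u(s)$ be 1 if $u$ is a subsequence of $s$ and 0 otherwise. Kontorovich [10] took these indicators of *shuffle ideals* as features for learning, and identified the languages that they separate linearly as the piecewise testable ones. A separator only needs the right sign. To use the same features for regression, or to recover the probability of a language from subsequence probabilities, one needs the right value. How long must the subsequences be to achieve a given accuracy?

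Later work on these features has treated separability and margins [11, 7] and the complexity of learning [3]. Björner's formula for the Möbius function of subword order [5] expands any function exactly in the $\varphi_u$, but the expansion is usually infinite and need not converge uniformly. Approximation by other string kernels is studied in [2]. The Boolean analogues of our question are approximate degree [14] and approximate inclusion–exclusion [12]. On the Boolean cube, however, a product of features is again a feature. Here even $\varphi_{\mathsf a}\varphi_{\mathsf b}$ is not a finite combination of features, so the usual methods of reducing error are unavailable. We know of no published bound on the rate of approximation.

We determine the exponent of this rate for every language. Unless a piecewise testable language has an exact representation, error $\rho$ requires subsequences of length $\Omega(1/\rho)$, and length $(1/\rho)^{1+o(1)}$ suffices. Most of the work is in the upper bound for three or more letters. We start from a separate approximation for each pair of letters and couple these gradually, controlling the process by estimates on products of orthogonal projections.

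Section 2 states the result. Section 3 reduces the upper bound to the language consisting of the empty string, and Sect. 4 treats that language. The lower bound is proved in Sect. 5. Sections 6 and 7 contain a summary and open questions.

Throughout, $m=|\mathcal A|$, the empty string is $\varepsilon$, and $s[i:j]$ consists of the $i$th through $j$th letters of $s$. The bracket $[\![\cdot]\!]$ denotes a truth value, and $|\cdot|$ denotes the length of a string, the norm of a vector or the operator norm of a matrix. The positive constants $C$ and $c$ may change from line to line.

## 2 Polynomials in the Shuffle Ideals

### 2.1 Preliminaries

A *polynomial of degree at most $d$* is a member of $\mathcal P_d=\operatorname{span}\{\varphi_u:|u|\le d\}$. For a language $L$ with indicator $f$, put

$$E_d(L)=\inf_{g\in\mathcal P_d}\|f-g\|_\infty ,$$

where the norm is the supremum over $\mathcal A^*$.

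Write $s\sim_k t$ if $s$ and $t$ have the same subsequences of length at most $k$. This is a congruence, and $L$ is *piecewise testable* if it is a union of $\sim_k$-classes for some $k$. The *quotients* of $f$ are the functions $f_x(s)=f(xs)$; they are the states of the minimal automaton. We use two properties of piecewise testable languages.

**(P1)** The finitely many quotients can be listed so that, for each quotient $g$ and letter $a$, either $g_a=g$ or $g_a$ precedes $g$. This is the acyclicity of the minimal automaton [15].

**(P2)** Along the suffixes of a string, each quotient changes value at most $C$ times, with $C$ independent of the string. Indeed, the set of subsequences of length at most $k$ can grow only boundedly often.

### 2.2 Main result

**Theorem 2.1.** *Every language $L\subseteq\mathcal A^*$ satisfies exactly one of the following.*

*(i) $L$ is piecewise testable and its indicator lies in $\mathcal P_n$, where $n$ is the number of states of its minimal automaton.*

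*(ii) $L$ is piecewise testable and, for some $c>0$,*

$$c/d\ \le\ E_d(L)\ \le\ d^{-1+o(1)}\qquad(d\to\infty).$$

*If $m=2$, then $E_d(L)=\Theta(1/d)$.*

*(iii) $L$ is not piecewise testable and $E_d(L)=1/2$ for all $d$.*

*Proof.* The constant $1/2$ has error $1/2$. If a member of $\mathcal P_d$ has smaller error, then $L$ is a union of $\sim_d$-classes. This gives (iii). For piecewise testable $L$, Thm. 5.1 gives either (i) or the lower bound in (ii). The upper bounds follow from Lemma 3.1, combined with Prop. 3.2 or Thm. 3.3. □

*Remark 2.2.* For the general covers of [10], separability implies no decay of the error at all. Give $\mathsf a^j$ the level $\lceil j/3\rceil$, and let $U_j$ consist of $\mathsf a^j$ and all strings of higher level. Together with $\emptyset$, these sets form a regular locally finite cover of $\{\mathsf a\}^*$. The weights $1,-1,-1,-1$ on $U_0,\dots,U_3$ separate $\{\varepsilon\}$. Yet the signed measure giving mass $(-1/2)^l$ to each string of level $l$ annihilates every $U_j$ and has total variation 4. So every approximation of $\{\varepsilon\}$ has error at least $1/4$.

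### 2.3 A product and a norm

For a scalar- or matrix-valued function $f$ on $\mathcal A^*$, let $\partial f(\varepsilon)=f(\varepsilon)$ and $\partial f(sa)=f(sa)-f(s)$. Define

$$(f*g)(s)=\sum_{s=xy}\partial f(x)\,g(y),\qquad \|f\|=\sup_s\sum_{x\text{ a prefix of }s}|\partial f(x)| .$$

Since $\partial(f*g)(s)=\sum_{s=xy}\partial f(x)\partial g(y)$, the map $\partial$ turns $*$ into the usual product of noncommutative power series [4]. Thus $*$ is associative, its unit is the constant function $I$, and every $f$ with $f(\varepsilon)=I$ is invertible. Constant matrices act pointwise and commute with scalar functions. Directly from the definitions,

$$\|f\|_\infty\le\|f\|,\qquad \|f*g\|\le\|f\|\,\|g\|,\qquad \|f*g\|_\infty\le\|f\|\,\|g\|_\infty. \tag{1}$$

The functions of finite norm form a Banach algebra.

The value $(f*\varphi_a)(s)$ is $f$ evaluated on the part of $s$ before its last $a$, or 0 if $s$ contains no $a$. Consequently $\varphi_u*\varphi_v=\varphi_{uv}$, and so $\mathcal P_d*\mathcal P_{d'}\subseteq\mathcal P_{d+d'}$. Also $\|\varphi_u\|=1$.

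## 3 General Approximation Strategy

Let $\delta$ be the indicator of $\{\varepsilon\}$. We first show that an approximation of $\delta$ with small norm serves for every piecewise testable language.

**Lemma 3.1.** *Let $L$ be piecewise testable, with $n$ quotients. There is a constant $C$ such that every $h\in\mathcal P_d$ with $h(\varepsilon)=1$ satisfies*

$$E_{nd}(L)\le C\,\|h\|^n\,\|h-\delta\|_\infty .$$

*Proof.* Put $\rho=\|h-\delta\|_\infty$, and note that $\|h\|\ge1$. We show by induction that the $j$th quotient $g$ in (P1) is uniformly within $C\|h\|^j\rho$ of $\mathcal P_{jd}$.

Let $B=\{a:g_a\ne g\}$. Obtain $h_B$ from $h$ by deleting the terms $\varphi_u$ with $u\notin B^*$. Evaluating $h_B$ amounts to erasing the letters outside $B$ and then evaluating $h$. Write $1-h_B=\sum_{a\in B}h^a$, where $h^a$ collects the terms whose string ends in $a$. Then $\partial h^a(x)$ is $-\partial h_B(x)$ if $x$ ends in $a$, and 0 otherwise. In particular $\|h^a\|\le\|h\|$. Consider

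$$F=g(\varepsilon)h_B+\sum_{a\in B}h^a*g_a .$$

For $s$ of length $l$, let $H_i=h_B(s[1:i])$ and $z_i=g(s[i+1:l])$. Summation by parts gives

$$F(s)=z_lH_l+\sum_{i=1}^l(H_{i-1}-H_i)z_{i-1}=g(s)+\sum_{i=1}^lH_i(z_i-z_{i-1}).$$

If $z_i\neq z_{i-1}$, then the $i$th letter of $s$ lies in $B$, and hence $|H_i|\le\rho$. By (P2), $\|F-g\|_\infty\le C\rho$. Each $g_a$ occurring in $F$ precedes $g$. Replacing it by its approximation and applying (1) completes the induction. □

Over two letters, Fejér's summation method supplies the required $h$.

**Proposition 3.2.** *If $m=2$, there is $h\in\mathcal P_d$ with $h(\varepsilon)=1$, $\|h-\delta\|_\infty\le1/(d+1)$ and $\|h\|\le3$.*

*Proof.* Let $u_j,v_j$ be the two alternating strings of length $j$, let $c_j=\max\{0,1-j/(d+1)\}$, and put

$$h=1+\sum_{j\ge1}(-1)^jc_j(\varphi_{u_j}+\varphi_{v_j}).$$

A string with $l\ge1$ runs contains both alternating strings of each length below $l$, one of length $l$, and none longer. Its value is therefore $\sum_{j=1}^l(-1)^{j-1}(c_{j-1}-c_j)$, which is 0 or $1/(d+1)$ and is constant for $l\ge d+1$. Both bounds follow. □

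In general, $\delta=\sum(-1)^{|u|}\varphi_u$, summed over the strings with no two equal adjacent letters [5]. For $m\ge3$ the number of terms grows exponentially with the length, and the preceding argument fails. The next section proves the following substitute.

**Theorem 3.3.** *Fix $\mathcal A$ and $\gamma>0$. For all large $d$ there is $h\in\mathcal P_d$ with $h(\varepsilon)=1$, $\|h-\delta\|_\infty\le d^{-1+\gamma}$ and $\|h\|\le d^\gamma$.*

We shall place $\delta$ at the end $\lambda=1$ of a family of functions that is analytic near that point. Each member with $\lambda<1$ will be approximated at rate $1/d$, up to logarithms. The constants deteriorate as $\lambda\to1$, so we stop a fixed distance from the end and extrapolate.

## 4 The Empty String

For $m=1$ we have $\delta=1-\varphi_a$, so assume $m\ge2$.

### 4.1 Products of projections

Let $M_a$, $a\in\mathcal A$, be orthogonal projections of a finite-dimensional Euclidean space $\mathcal H$. A string $a_1a_2\cdots a_l$ and a point $p_0$ determine a trajectory

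$$p_i=p_{i-1}-\Delta_i,\qquad \Delta_i=M_{a_i}p_{i-1}.$$

Its *length* is $\sum_i|\Delta_i|$. No constant below depends on the string.

Our first lemma is essentially known. Bounded length is due to Güntürk and Thao [9], and (b) is a form of the boundedness theorem for affine projections [1, 13]. We prove the versions that we need.

**Lemma 4.1.** *(a) Every trajectory has length at most $C\max_i|\Delta_i|$, which is at most $C|p_0|$.*

*(b) Suppose that all trajectories have length at most $K|p_0|$. If $q_0=0$ and $q_i=(I-M_{a_i})q_{i-1}+v_i$ with $v_i\in\operatorname{ran}M_{a_i}$, then $|q_l|\le K\max_i|v_i|$.*

*Proof.* (a) We induct on the size of the set $B$ of letters that occur. The component of $p_0$ in $\bigcap_{a\in B}\ker M_a$ affects no step, so discard it. On the orthogonal complement, which is invariant, $|p|\le C\max_{a\in B}|M_ap|$.

Cut the string into successive shortest blocks containing all of $B$, followed by a remainder. By induction, the length of each piece is at most $C$ times its largest step. A block starting at $p$ visits every $\ker M_a$ with $a\in B$, so its length is at least $\max_{a\in B}|M_ap|$. Its largest step thus lies between $c|p|$ and $|p|$. By Pythagoras, the block shrinks the norm by a factor of at most $\sqrt{1-c^2}$. Summing a geometric series bounds the total length by $C|p_0|$, and hence by $C$ times the largest step of the first block.

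(b) For a unit vector $\xi$,

$$\langle q_l,\xi\rangle=\sum_i\big\langle v_i,\ M_{a_i}(I-M_{a_{i+1}})\cdots(I-M_{a_l})\xi\big\rangle .$$

The right-hand vectors are the steps of the trajectory from $\xi$ along the reversed string. □

Next we let the subspaces move slowly. Let $\mathcal K$ be another finite-dimensional Euclidean space, let $V_a:\mathcal K\to\operatorname{ran}M_a$ be linear maps, and consider

$$\Delta_i=M_{a_i}p_{i-1}-V_{a_i}y_{i-1},\qquad p_i=p_{i-1}-\Delta_i,\qquad y_i=y_{i-1}+\eta V_{a_i}^*\Delta_i. \tag{2}$$

Length still means $\sum_i|\Delta_i|$. The *size* of a state $(p,y)$ is $|p|+|y|/\eta$.

**Lemma 4.2.** *There is a constant $C$ such that, for all sufficiently small $\eta>0$, the length of any trajectory of (2) is at most $C$ times the size of its initial state.*

We shall also use this bound when vectors, called *kicks*, are added to the state between steps. By linearity it remains valid if the sizes of the kicks are added to the initial size.

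*Proof.* We induct on $\dim\mathcal K$. Dimension zero is Lemma 4.1(a). At each step the energy $|p|^2+|y|^2/\eta$ decreases by

$$|\Delta_i|^2-\eta|V_{a_i}^*\Delta_i|^2\ \ge\ \tfrac12|\Delta_i|^2, \tag{3}$$

provided that $\eta$ is small.

Fix a unit vector $e\in\mathcal K$. We claim that there are $\sigma\in(0,1]$ and $c>0$ with the following property, for all small $\eta$ and all unit vectors $y_0$ in a fixed neighborhood of $e$. If a trajectory from $(0,y_0)$ is stopped when its length $\ell$ first reaches $\sigma/\eta$, then $|y|\le1-c$ at that moment.

*Comparison with fixed subspaces.* By (3), $|y_i|\le1$. Lemma 4.1(b) then bounds $p_i$ and $\Delta_i$ by a constant, so $\ell\le2\sigma/\eta$ for small $\eta$. If $|y_0-e|\le\sigma$, it follows that $|y_i-e|\le C\sigma$. Let $\bar p_i,\bar\Delta_i$ be obtained from (2) by starting at $\bar p_0=0$ and holding $y$ equal to $e$. By Lemma 4.1(b) again, these are bounded and

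$$|\Delta_i-\bar\Delta_i|\le C\sigma, \tag{4}$$

with $C$ independent of $\sigma$.

The points $\bar p_i$ are successive projections onto the affine spaces $H_a=\{p:M_ap=V_ae\}$. Call a set of letters *consistent* if its spaces have a common point; every singleton is consistent. Cut the string, from the left, into maximal blocks with consistent sets of letters. Let $b$ be the number of blocks. Translating by a common point and using Lemma 4.1(a), we see that the length of $\bar p$ on a block is at most $C$ times its largest step there. Hence

$$\sum_i|\bar\Delta_i|\le Cb. \tag{5}$$

For an inconsistent set $B$, the quadratic polynomial $\sum_{a\in B}\operatorname{dist}(p,H_a)^2$ has a positive minimum. Each block but the last, extended by the following letter, visits all the spaces of such a set. It therefore has length bounded below, and contains a step with $|\bar\Delta_i|\ge c_1$, where $c_1>0$ depends only on $e$ and the given maps. Choose $\sigma$ so that the right side of (4) is at most $c_1/2$. Since a step lies in at most two extended blocks,

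$$\sum_i|\Delta_i|^2\ge c_1^2(b-1)/8. \tag{6}$$

*Removing one dimension.* Write $y_i=t_ie+y_i'$ with $y_i'\perp e$. Put $p_i'=p_i-t_i\bar p_i$, and let $V_a'$ be the restriction of $V_a$ to $e^\perp$. Then

$$\begin{aligned}
\Delta_i'&:=M_{a_i}p_{i-1}'-V_{a_i}'y_{i-1}'=\Delta_i-t_{i-1}\bar\Delta_i,\\
p_i'&=p_{i-1}'-\Delta_i'-(t_i-t_{i-1})\bar p_i,\\
y_i'&=y_{i-1}'+\eta (V_{a_i}')^*\Delta_i'+\eta t_{i-1}(V_{a_i}')^*\bar\Delta_i .
\end{aligned}$$

This is system (2) for $e^\perp$, with kicks of size at most $C(\eta|\Delta_i|+|\bar\Delta_i|)$. The induction hypothesis and (5) give

$$\ell\le C_1\big(|y_0-e|/\eta+\eta\ell+b\big).$$

If $C_1|y_0-e|\le\sigma/4$ and $C_1\eta\le1/4$, this forces $b\ge\sigma/(2C_1\eta)$. By (3) and (6), the energy has fallen from $1/\eta$ by at least $c/\eta$. This proves the claim.

*Completing the induction.* By compactness of the unit sphere, one $c$ and one range of $\eta$ serve for all unit vectors $y_0$. Fix such an $\eta$ and an integer $N$. Let $\Lambda<\infty$ be least such that all trajectories of at most $N$ steps from states $(0,y)$ have length at most $\Lambda|y|/\eta$.

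A trajectory of at most $N$ steps from $(p,0)$ then has length at most $C(1+\Lambda)|p|$. To see this, subtract from its first component the trajectory of Lemma 4.1(a) starting at $p$. What remains starts at zero and has kicks only in $y$, of total size at most $C|p|$.

Now take a trajectory of at most $N$ steps from $(0,y_0)$ with $|y_0|=1$. Either its length is below $1/\eta$, or we can split it at the stopping time in the claim, where $|p|\le C$ and $|y|\le1-c$. Therefore

$$\Lambda/\eta\le2/\eta+(1-c)\Lambda/\eta+C(1+\Lambda).$$

For small $\eta$ this bounds $\Lambda$ independently of $\eta$ and $N$. The lemma follows by linearity. □

### 4.2 Damped series

From now on, products and inverses of functions are taken with respect to $*$, which we omit. Let $M_a$ be arbitrary square matrices of equal size, let $0<r\le1$, and put $\eta=1-r$. Define

$$N_a=\sum_{j\ge1}r^j\varphi_{a^j},\qquad G=\Big(I+\sum_aM_aN_a\Big)^{-1},\qquad Y_a=GM_aN_a .$$

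The first sum is finite on each string. Since $N_a=r(1+N_a)\varphi_a$, we have

$$G=I-\sum_aY_a,\qquad Y_a=r(GM_a+Y_a)\varphi_a. \tag{7}$$

Thus $Y_a(\varepsilon)=0$. Appending $a$ to $s$ adds $rG(s)M_a-\eta Y_a(s)$ to $Y_a$ and leaves the other $Y_b$ unchanged. In particular,

$$G(sa)=G(s)(I-M_a)\qquad\text{when }r=1. \tag{8}$$

We write $G_r$ when the dependence on $r$ matters.

**Lemma 4.3.** *Suppose that the maps $p\mapsto pM_a$ on row vectors are orthogonal projections for some inner product, and use that inner product to measure norms.*

*(a) The norms $\|Y_a\|$ are bounded for $r$ in some interval $[r_0,1]$ with $r_0<1$.*

*(b) If $\sum_a\|Y_a\|\le K$ both at $r$ and at $1$, then $\|G_r-G_1\|_\infty\le K^2\eta/r$.*

*Proof.* Fix a unit vector $\xi$, and follow $p=\xi G$ and $y_a=(\eta/r)\xi Y_a$ along a string. On reading $a$, with $\Delta=pM_a-y_a$, we subtract $r\Delta$ from $p$ and add $\eta\Delta$ to $y_a$. The increment of $\xi Y_a$ is $r\Delta$.

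For $r<1$ this is system (2), with $\mathcal K=\bigoplus_a\operatorname{ran}M_a$, with $V_a$ the $a$th coordinate map, and with a kick $(\eta\Delta,0)$ at each step. Its length satisfies $\ell\le C(1+\eta\ell)$, and so is bounded for small $\eta$. For $r=1$ use Lemma 4.1(a). Letting $\xi$ range over a basis proves (a).

The new value of $p$ equals $p(I-M_a)$ plus the new value of $y_a$, and $|y_a|\le K\eta/r$. By (8), Lemma 4.1(b) applies to $\xi G_r-\xi G_1$ with constant $K$. This proves (b). □

### 4.3 Coupling the pairs of letters

Index the coordinates of our row vectors by the $\nu=\binom m2$ pairs of letters, and let $\mathbf 1$ be the all-ones row. Let $\Pi_a$ be the coordinate projection onto the $m-1$ pairs containing $a$. For $0\le\lambda\le1$, put

$$J_a=\frac{\Pi_a\mathbf 1^{\top}\mathbf 1(I-\Pi_a)}{m-1},\qquad M_a^\lambda=\Pi_a+\lambda J_a .$$

So $M_a^\lambda$ keeps the coordinates containing $a$, and replaces every other coordinate by $\lambda$ times their mean. It is idempotent, and its kernel is spanned by the coordinates not containing $a$. Consider the form

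$$\langle p,q\rangle_\lambda=p\cdot q-\kappa\,(p\cdot\mathbf 1)(q\cdot\mathbf 1),\qquad \kappa=\frac{\lambda}{(m-1)(1-\lambda)+\lambda\nu}. \tag{9}$$

If $p$ lies in the range of $M_a^\lambda$, then each coordinate not containing $a$ equals $\kappa\,(p\cdot\mathbf 1)$. Hence range and kernel are orthogonal for (9). For $\lambda<1$ we have $\kappa\nu<1$, so the form is positive definite and Lemma 4.3 applies. For $\lambda=1$ it is positive semidefinite, with null space $\mathbb R\mathbf 1$.

Let $G_{r,\lambda}$ and $Y_a^{r,\lambda}$ be the functions of Sect. 4.2 for these matrices. Put

$$h_{r,\lambda}=\nu^{-1}\mathbf 1G_{r,\lambda}\mathbf 1^\top,\qquad W_r=\sum_aY_a^{r,0}J_a,\qquad R_{r,\lambda}=(I+\lambda W_r)^{-1}.$$

Since $\Pi_aJ_a=J_a$, we have $G_{r,\lambda}^{-1}=G_{r,0}^{-1}(I+\lambda W_r)$. Together with $\Pi_aM_a^\lambda=M_a^\lambda$ and $M_a^\lambda J_a=J_a$, this gives

$$G_{r,\lambda}=R_{r,\lambda}G_{r,0},\qquad Y_a^{r,\lambda}=R_{r,\lambda}Y_a^{r,0}M_a^\lambda,\qquad R_{r,\lambda}=I-\lambda\sum_aY_a^{r,\lambda}J_a. \tag{10}$$

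We also have the resolvent identity

$$R_{r,\lambda+t}=R_{r,\lambda}(I+tW_rR_{r,\lambda})^{-1}. \tag{11}$$

Call a family $F$ of functions *cheap* if, as $\eta\to0$, its norm stays bounded and it lies within $O(\eta)$, in $\|\cdot\|$, of a polynomial of degree $\eta^{-1}\log^{O(1)}(1/\eta)$. The bounds must be uniform in any other parameters. Sums and products of cheap families are cheap. If $F$ is cheap and $\|F\|\le1/2$, then so is $(I+F)^{-1}$: substitute the approximating polynomial into the first $O(\log(1/\eta))$ terms of the geometric series.

**Lemma 4.4.** *The families $Y_a^{r,0}$, $G_{r,0}$ and $W_r$ are cheap, and their norms are bounded for $0<r\le1$.*

*Proof.* It suffices to treat $Y_a^{r,0}$. At $\lambda=0$ all matrices in (7) are diagonal, and the entries of $Y_a$ at pairs not containing $a$ vanish. At the pair $\{a,b\}$, (7) reads $Y_a=r(1-Y_b)\varphi_a$ and $Y_b=r(1-Y_a)\varphi_b$. So this entry is

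$$\sum_{j\ge1}(-1)^{j-1}r^j\varphi_{u_j},$$

where $u_j$ is the alternating string over $\{a,b\}$ of length $j$ that ends in $a$.

Erase all other letters from the input. The entry changes only at the start of a run of $a$'s. If this is the $j$th run of the string, the change has absolute value $r$ for $j=1$. For $j>1$ it has absolute value $r^{j-1}-r^j$, because $u_{j-1}$ and $u_j$ appear together. The norm is therefore at most 2. For $r<1$, the terms with $j>D$ have total norm at most $r^D/\eta$, which is at most $\eta$ when $D\ge2\eta^{-1}\log(1/\eta)$. □

The next argument moves an inverse along a path in small steps, as in the classical proof of Runge's theorem.

**Proposition 4.5.** *Fix $\lambda_0<1$. Uniformly for $0\le\lambda\le\lambda_0$, the family $h_{r,\lambda}$ is cheap and $\|h_{r,\lambda}-h_{1,\lambda}\|_\infty=O(\eta)$.*

*Proof.* For each fixed $\lambda$, Lemma 4.3(a) and (10) bound $\|R_{r,\lambda}\|$ on an interval $[r_0,1]$. By (11) and Lemma 4.4, a bound on the same interval holds for all nearby $\lambda$. Compactness gives $K$ and $r_0<1$ with

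$$\|W_r\|,\ \|R_{r,\lambda}\|\le K\qquad(r_0\le r\le1,\ \ 0\le\lambda\le\lambda_0).$$

Pass from $R_{r,0}=I$ to $R_{r,\lambda}$ by $\lceil2K^2\rceil$ equal steps of (11). At each step $\|tW_rR\|\le1/2$, so cheapness is preserved. By (10), $G_{r,\lambda}$ and $h_{r,\lambda}$ are cheap.

By (10) again, the norms $\|Y_a^{r,\lambda}\|$ are uniformly bounded. The inner products (9) are uniformly equivalent for $\lambda\le\lambda_0$, so Lemma 4.3(b) gives the second assertion. □

At $\lambda=1$ we need to control only the undamped functions.

**Proposition 4.6.** *There are a constant $K\ge1$, depending only on $m$, and functions $g_j$ with $g_0=\delta$ and $\|g_j\|\le K^{j+1}$, such that*

$$h_{1,1-t}=\sum_{j\ge0}t^jg_j\qquad(0\le t<1/K).$$

*Proof.* Since $\mathbf 1M_a^1=\mathbf 1$, equation (8) gives $h_{1,1}=\delta$. By (10) and (11), it remains to show that each $\|Y_a^{1,1}\|$ is finite. Equivalently, the trajectories $p_i=p_{i-1}(I-M_{a_i}^1)$ must have length at most $C|p_0|$.

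The $M_a^1$ induce orthogonal projections of $\mathbb R^\nu/\mathbb R\mathbf 1$. Lemma 4.1(a) therefore gives

$$\sum_i\operatorname{dist}(\Delta_i,\mathbb R\mathbf 1)\le C|p_0|.$$

The first step is at most $C|p_0|$, so let $i>1$. If $a_i=a_{i-1}$, then $\Delta_i=0$. Otherwise the coordinate $\{a_{i-1},a_i\}$ vanishes in both $p_{i-1}$ and $p_i$, and hence in $\Delta_i$. A vector with a zero coordinate has norm at most $C$ times its distance from $\mathbb R\mathbf 1$. Summing gives the bound. □

For example, when $m=3$, the value of $h_{1,\lambda}$ on a string with $l\ge1$ runs is $\frac{1-\lambda}3(-\lambda/2)^{l-1}$.

### 4.4 Extrapolation

*Proof of Thm. 3.3.* We use Richardson extrapolation. Assume $\gamma<1$, take $K$ from Prop. 4.6, and fix $\tau>0$ with $22K\tau\le11^{-1/\gamma}$. Given a small $\eta$, let

$$k=\lceil\gamma\log_{11}(1/\eta)\rceil,\qquad t_i=\tau(1+i/k)\quad(0\le i\le k).$$

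The Lagrange weights $w_i=\prod_{j\ne i}t_j/(t_j-t_i)$ satisfy $\sum_iw_it_i^j=[\![j=0]\!]$ for $0\le j\le k$. Moreover,

$$\sum_i|w_i|\le\sum_i\frac{(2k)^k}{i!\,(k-i)!}=\frac{(4k)^k}{k!}\le11^k\le11\eta^{-\gamma}.$$

Since $2K\tau\le1/2$, Prop. 4.6 yields

$$\Big\|\sum_iw_ih_{1,1-t_i}-\delta\Big\|\le11^k\sum_{j>k}K(2K\tau)^j\le K(22K\tau)^k\le K\eta .$$

Apply Prop. 4.5 with $\lambda_0=1-\tau$, which does not depend on $\eta$. It provides polynomials $\hat h_i$ of bounded norm and degree $\eta^{-1}\log^{O(1)}(1/\eta)$, with $\|\hat h_i-h_{1,1-t_i}\|_\infty=O(\eta)$. The polynomial $h=\sum_iw_i\hat h_i$ obeys the same degree bound, and

$$\|h-\delta\|_\infty=O(\eta^{1-\gamma}),\qquad\|h\|=O(\eta^{-\gamma}).$$

Adding a constant makes $h(\varepsilon)=1$ and preserves both estimates. Now take $\eta=d^{-1+\gamma}$. For large $d$ the degree is at most $d$, and we obtain the theorem with $2\gamma$ in place of $\gamma$. As $\gamma$ was arbitrary, this suffices. □

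## 5 Exact Representation and the Lower Bound

### 5.1 Definitions

Let $L$ be a nonempty union of $\sim_k$-classes, with indicator $f$ and $n$ quotients. (The empty language falls under case (i).) From the list in (P1), delete each quotient that is a linear combination of earlier ones. Use the rest as a basis for the span of the quotients, and let $T_x$ be the matrix of $g\mapsto g_x$ acting on row vectors. Then

$$T_{xy}=T_xT_y,\qquad f(s)=\alpha T_s\beta,$$

where $\alpha$ represents $f$ and $\beta$ is evaluation at $\varepsilon$. This is the minimal linear representation of $f$ [4].

By (P1), the $T_a$ are lower triangular with diagonal entries in $\{0,1\}$, and they have at most $n$ rows. Also $T_x=T_y$ whenever $x\sim_ky$. Finally, a matrix $Z$ vanishes if $\alpha T_xZT_y\beta=0$ for all $x$ and $y$, because the $\alpha T_x$ span the space and $T_y\beta$ is evaluation at $y$.

Apply Sect. 4.2 with $r=1$ and $M_a=I-T_a$. Then $G(s)=T_s$ and

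$$Y_a(s)=\sum_{xa\text{ a prefix of }s}T_xM_a .$$

Let $z$ be a string containing each letter exactly once, so that $z^d$ contains every string of length at most $d$. Put $Q_a=Y_a(z^k)$. All extensions of $z^k$ are $\sim_k$-equivalent, so for $d\ge k$,

$$Y_a(z^d)=Q_a,\qquad Y_a(bz^d)=[\![a=b]\!]M_a+T_bQ_a. \tag{12}$$

### 5.2 A gap below $1/d$

**Theorem 5.1.** *If*

$$M_bQ_a=[\![a=b]\!]\,M_a\qquad\text{for all }a,b\in\mathcal A, \tag{13}$$

*then $f\in\mathcal P_n$. Otherwise $E_d(L)\ge c/d$ for some $c>0$ and all $d\ge1$.*

*Proof.* Suppose that (13) fails at $a,b$. Choose $x,y$ with

$$\theta:=\alpha T_x\big([\![a=b]\!]M_a-M_bQ_a\big)T_y\beta\ne0 .$$

For $d\ge k$ define the functionals

$$D_s(g)=\sum_{ta\text{ a prefix of }s}\big(g(xty)-g(xtay)\big),\qquad\Phi=D_{bz^d}-D_{z^d}.$$

(The sum over prefixes is a Fox derivative [8].) By (12), $\Phi(f)=\theta$. Counting terms gives $|\Phi(g)|\le(4d+2)\|g\|_\infty$.

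If $|u|\le d$, then $t\mapsto\varphi_u(xty)$ equals $\varphi_v$ for a factor $v$ of $u$. Both $z^d$ and $bz^d$ contain $v$. For either string $s$, the value $D_s(\varphi_u)$ is therefore $-1$ if $v$ ends in $a$, and 0 otherwise. So $\Phi$ annihilates $\mathcal P_d$, and

$$E_d(L)\ge|\theta|/(4d+2).$$

Smaller $d$ are covered by monotonicity.

Now suppose that (13) holds. Put $H=I-G=\sum_bGN_bM_b$. Then $HQ_a=Y_a$. Substituting this into (7) and summing over $a$, we get

$$H=\sum_aM_a\varphi_a+HZ,\qquad Z=\sum_a(Q_a-M_a)\varphi_a .$$

The matrix $Q_a$ is a lower triangular matrix times $M_a$, so its diagonal vanishes wherever that of $M_a$ does. Where $M_a$ has diagonal entry 1, the identity $M_aQ_a=M_a$ shows that $Q_a$ does too. Hence $Z$ is strictly lower triangular, $Z^n=0$, and

$$H=\Big(\sum_aM_a\varphi_a\Big)(I+Z+\dots+Z^{n-1}).$$

Thus $f=\alpha(I-H)\beta$ has degree at most $n$. □

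*Remark 5.2.* For $L=\{\varepsilon\}$ we have $M_a=1$ for every letter, and $Q_a=1$ for the first letter of $z$. So (13) fails whenever $m\ge2$. The XOR language over $\{\mathsf a,\mathsf b\}$ discussed in [10] has indicator $2-2\delta-\varphi_{\mathsf a}-\varphi_{\mathsf b}$. Although it is separable in degree 2, its approximation error is $\Theta(1/d)$.

As on the Boolean cube [6], the result has a dual reading in terms of distributions.

**Corollary 5.3.** *Let $L$ be as in Thm. 2.1(ii). Consider pairs of probability distributions $P,P'$ on $\mathcal A^*$ under which every $\varphi_u$ with $|u|\le d$ has the same expectation. The supremum of $|P(L)-P'(L)|$ over such pairs is $d^{-1+o(1)}$. For $m=2$ it is $\Theta(1/d)$.*

*Proof.* The difference is at most $2E_d(L)$. Conversely, $\Phi$ is a nonzero signed measure of total mass zero and total variation at most $4d+2$. Its normalized positive and negative parts agree on $\mathcal P_d$ and differ on $L$ by at least $|\theta|/(2d+1)$. □

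## 6 Conclusion

Approximation by shuffle ideals has a single nontrivial exponent. A piecewise testable language is either an exact combination of shuffle ideals no longer than its number of states, or it needs length $(1/\rho)^{1+o(1)}$ to reach error $\rho$. In particular, no language has a positive error of order $1/d^2$, or a positive error that decays exponentially. Enlarging the alphabet leaves the exponent unchanged.

## 7 Future Work

For three or more letters we have not removed the $o(1)$, and it remains open whether $E_d(L)=O(1/d)$ for every piecewise testable $L$. By Lemma 3.1, it would suffice to approximate $\delta$ at that rate with $\|h\|$ bounded. Our constants come from compactness arguments, so their dependence on the alphabet is not explicit. We have also measured only the length of the features. Bounds on the weights needed to attain the optimal exponent would give sample-size guarantees for regression with the shuffle-ideal kernel.
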